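# Normalization Beats Rotation: Sharp Resolution Laws for Gaussian Splatting with and without Axes Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian splatting is used to super-resolve physical fields such as blood flow in 4D flow MRI, at a cost governed by the number of Gaussians. The recent PINGS-X framework normalizes the Gaussian weights and discards rotations, but existing guarantees do not quantify the effect of either choice on curved structures. We determine this effect in every dimension. For a vessel of radius $\delta$ around a generic analytic curve, normalized splatting with $r$ covariance parameters per Gaussian has a sharp threshold at $\delta^{-1/(r+2)}$ Gaussians. A constant multiple of this number gives any prescribed relative error. With polylogarithmically fewer Gaussians and polynomially bounded values, no splat is asymptotically better than the zero field. In three dimensions the threshold is $\delta^{-1/5}$ with axes alignment and $\delta^{-1/8}$ with rotations, whereas unnormalized splatting needs about $\delta^{-1/2}$ Gaussians or more even with rotations. For planar fields that jump across a curved wall, we obtain the $L^2$ rate $N^{-(r+2)/2}$, exact up to logarithms. It is faster than the curvelet rate $N^{-1}$ as soon as each Gaussian has its own width.

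## 1 Introduction

Gaussian splatting (Kerbl et al. 2023) represents a field by finitely many Gaussians with learned centers, covariances and values. Jo et al. (2025) adapted it to 4D flow MRI with two changes. Their model, PINGS-X, divides by the sum of the Gaussians, and it uses diagonal covariances, which have 4 parameters in four dimensions instead of 10. In their ablation, the first change is essential and the second costs little accuracy.

Their theory treats smooth fields, independently sampled centers and prescribed bandwidths. Vascular flow, however, is concentrated in thin curved tubes, and the Gaussians are optimized. In this regime axes alignment appears harmful. A rotated ellipsoid can follow a curved vessel of radius $\delta$ over a length $\delta^{1/2}$, and an axes-aligned one only over a length $\delta$. This leads to our question: *how many Gaussians does a curved flow structure need, and how does that number depend on normalization and on the covariance model?*

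We show that the ellipsoid picture fails after normalization. Say that a model has *order* $k$ if about $\delta^{-1/k}$ Gaussians are necessary and sufficient. Our contributions are as follows.

- **One order per covariance parameter.** With $r$ covariance parameters, we construct normalized splats of order $r+2$ from nearly spherical Gaussians.
- **A matching lower bound.** No centers, covariances or opacities improve this order, on any individual nondegenerate curve. The size of the values enters only through its logarithm.
- **The role of normalization.** Unnormalized splats have order at most 2, and at most 1 if axes-aligned. Adding a small constant to the normalizing denominator brings back the same limits.
- **Sharp rates at walls.** In the plane, axes alignment changes the rate from $N^{-5/2}$ to $N^{-2}$. For $C^3$ walls in general position in three dimensions, it retains the optimal worst-case rate $N^{-3/4}$.

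| Predictor | Covariances | $q=2$ | $q=3$ | $q=4$ |
|---|---|---|---|---|
| Unnormalized | axes-aligned | $\le1$ | $\le1$ | $\le1$ |
| Unnormalized | full | $\le2$ | $\le2$ | $\le2$ |
| Normalized | one shared width | 2 | 2 | 2 |
| Normalized | isotropic | 3 | 3 | 3 |
| Normalized (PINGS-X) | axes-aligned | **4** | **5** | **6** |
| Normalized (PINGS) | full | **5** | **8** | **12** |

*Table 1: Order of each model on a generic thin vessel in $\mathbb R^q$. Higher is better.*

## 2 Related work

**Unnormalized Gaussians.** Sums of isotropic Gaussians match wavelet rates (Hangelbroek and Ron 2010). The closest earlier result is due to Erb, Hangelbroek and Ron (2019). They showed that $N$ anisotropic Gaussians attain the curvelet rate $N^{-1}(\log N)^{3/2}$ (Candès and Donoho 2004) for planar functions with $C^2$ edges. Daniels and Rigollet (2025) give quantitative universality for splat models. Kim et al. (2026) prove a lower bound at surfaces for nonnegative mixtures of bounded eccentricity, and Darrow (2026) finds sharp rates on the line.

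**Normalized kernels and softmax gates.** Normalized splats extend the estimator of Nadaraya (1964) and Watson (1964). They are also mixtures of constant experts with quadratic softmax gates. It is classical that two Gaussians of unequal covariance are separated by a quadric, and Gaussian gates have been used for image coding (Verhack et al. 2016). He et al. (2026) study approximation and estimation with linear and quadratic gates, and Su et al. (2026) analyze routing by tropical geometry.

**Curved pieces and envelopes.** High-order approximation of curves and surfaces by low-degree pieces is well established (Bajaj, Ihm and Warren 1993; Mørken and Scherer 1997). On smoother edges, the curvelet rate can be exceeded with explicit polynomial boundaries (Chandrasekaran et al. 2009) or with deep networks (Petersen and Voigtlaender 2018). Our lower bound uses the theory of upper envelopes begun by Davenport and Schinzel (1965).

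**Summary and positioning.** To our knowledge, the dependence of the approximation order on the covariance model has not been determined before. The new ingredients are a realization of osculating quadrics by unit-peak Gaussians and a transversal analyticity estimate for arbitrary normalized splats.

## 3 Preliminaries

### 3.1 Splats and covariance models

Let $q\ge2$, $v_i\in\mathbb R^p$ and $z_i(x)=\exp(-\frac12(x-\mu_i)^\top\Sigma_i^{-1}(x-\mu_i))$ for $x\in\mathbb R^q$. A *normalized splat* is
$$\hat v(x)=\frac{\sum_{i=1}^N v_iz_i(x)}{\sum_{i=1}^N z_i(x)}.\tag{1}$$

Fix a linear space $\mathcal A$ of symmetric $q\times q$ matrices, of dimension $r$. We call (1) an *$\mathcal A$-splat* if all $\Sigma_i^{-1}$ lie in $\lambda\mathbf I+\mathcal A$ for one scalar $\lambda$. The shared, isotropic, axes-aligned and full models have $r=0$, $1$, $q$ and $q(q+1)/2$. Put
$$V=\{x^\top Ax+b\cdot x+c:\ A\in\mathcal A,\ b\in\mathbb R^q,\ c\in\mathbb R\},\qquad D=\dim V=q+r+1,\qquad k=r+2.$$
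Every $\mathcal A$-splat has the form
$$\hat v=\frac{\sum_{i=1}^N v_ie^{Q_i}}{\sum_{i=1}^N e^{Q_i}},\qquad Q_i\in V.\tag{2}$$
Our upper bounds use (1), exactly as in PINGS-X. Our lower bounds cover all of (2), so they also allow arbitrary opacities.

### 3.2 Thin vessels

Let $\Omega\subset\mathbb R^q$ be bounded and open. Let $\gamma:[0,1]\to\Omega$ be an injective real-analytic curve of unit speed, and let the columns of $E(s)$ be a smooth orthonormal normal frame. A *profile* is a measurable map $U:[0,1]\times\mathbb R^{q-1}\to\mathbb R^p$ with $|U|\le1$ that vanishes for $|y|>1$ and is not almost everywhere zero. Define
$$u_\delta\big(\gamma(s)+\delta E(s)y\big)=U(s,y)\qquad(|y|\le1),$$
and $u_\delta=0$ outside this tube. An example is the Poiseuille profile $U=(1-|y|^2)_+\gamma'(s)$. We measure the relative error
$$\operatorname{err}(\hat v)=\|\hat v-u_\delta\|_{L^2(\Omega)}\big/\|u_\delta\|_{L^2(\Omega)}.$$

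A polynomial $R$ has *contact $j$* at $s$ if the derivatives of $R\circ\gamma$ of orders $0,\dots,j-1$ vanish there. A point $s$ is *regular* if:

(i) no nonzero $R\in V$ has contact $D$ at $s$;

(ii) no nonzero $R\in V$ with $\nabla R(\gamma(s))=0$ has contact $k$ at $s$.

These conditions do not depend on the parametrization. The curve is *nondegenerate* if it has a regular point.

**Proposition 1.** *On a nondegenerate curve, all but finitely many points are regular. For each $n\ge q+r$, almost every polynomial curve of degree $n$ is nondegenerate. A plane curve is nondegenerate exactly when no nonzero $R\in V$ vanishes on it. For the four models above, (ii) holds in the plane wherever the curvature is nonzero and the tangent is parallel to neither axis.*

All proofs are in the supplementary material.

## 4 Proposed method

### 4.1 Osculating splats and their order

**Motivation.** Normalization removes any factor common to the competing Gaussians. The prediction therefore depends on the differences $Q_i-Q_j$, whose level sets can bend with the vessel.

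**Our solution.** At a point $c$ of the centerline we choose $P:\mathbb R^q\to\mathbb R^{q-1}$, with components in $V$, whose zero set has contact $k$ with $\gamma$. For $b$ in a fixed grid we use a Gaussian whose exponent is, up to a small additive constant, proportional to
$$|x-c|^2-2\delta\,b\cdot P(x)+\delta^2|b|^2=\big(|x-c|^2-|P(x)|^2\big)+|P(x)-\delta b|^2.\tag{3}$$
The left side is an admissible quadratic. The bracket on the right does not depend on $b$, so it cancels within the group. The group thus acts as a grid of Gaussians in the curved coordinates $P$, and it follows the vessel over a length $\delta^{1/k}$.

**Theorem 1.** *Let $\gamma$ be nondegenerate and $\varepsilon>0$. There is $C_\varepsilon$ such that, for all small $\delta$, some $\mathcal A$-splat with $|v_i|\le1$ and*
$$N\le C_\varepsilon\,\delta^{-1/(r+2)}$$
*has $\operatorname{err}(\hat v)\le\varepsilon$.*

**Remark.** Every covariance in the construction has condition number $1+O(\delta)$. These small differences in shape suffice to bend the cells of the splat.

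### 4.2 Optimality of the order

**Motivation.** A trained splat need not be organized in groups. Its $N$ Gaussians define about $N^2$ separating quadrics, and many Gaussians can contribute at one point. Counting osculating pieces therefore does not give a lower bound.

**Our solution.** We cross the vessel along short curves on which the best-osculating quadrics are almost constant. Using a bounded number of upper envelopes, each of nearly linear complexity, we show that on most of these curves $\hat v$ is holomorphic on a disc much larger than $\delta$. Such a function cannot concentrate in the vessel.

**Theorem 2.** *Let $\gamma$ be nondegenerate. Let $\hat v$ have the form (2), with $|v_i|\le B$ for some $B\ge1$. If*
$$N\le\delta^{-1/(r+2)}\log^{-4}(B/\delta),$$
*then $\operatorname{err}(\hat v)\ge1-o(1)$ as $\delta\to0$, uniformly in $B$ and $\hat v$.*

**Remark.** The zero field has error 1. The theorem concerns what can be represented, so it applies to every loss, optimizer and splitting or merging rule. The exponent stays sharp for values as large as $\exp(\delta^{-o(1)})$.

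### 4.3 The role of normalization

We compare (1) with the unnormalized and the stabilized predictors
$$\hat v=\sum_{i=1}^N v_iz_i,\qquad\qquad\hat v=\frac{\sum_{i=1}^N v_iz_i}{\epsilon_0+\sum_{i=1}^N z_i}.\tag{4}$$

**Theorem 3.** *Suppose $\gamma$ lies in no hyperplane, $B\ge1$, $|v_i|\le B$ and $1/B\le\epsilon_0\le1$. Both predictors in (4) have $\operatorname{err}(\hat v)\ge1-o(1)$ if $N\le\delta^{-1/2}\log^{-4}(B/\delta)$. If all covariances are diagonal, the same holds for $N\le\delta^{-1}\log^{-4}(B/\delta)$.*

**Remark.** Normalized spherical Gaussians thus outperform unnormalized, freely rotated ones by a power of $\delta$. The gain comes from places where all $z_i$ are tiny, so an implementation that seeks it should evaluate (1) as a softmax in the log domain.

## 5 Further results and discussions

### 5.1 Pulsatile flow in four dimensions

Let $\gamma\subset\mathbb R^3$ be nondegenerate for the axes-aligned and full models. Let the profile also depend on time $x_4\in(0,1)$, and measure the error on $\Omega\times(0,1)$.

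**Corollary 1.** *For four-dimensional Gaussians, Theorems 1 and 2 hold for this field with $r+2$ replaced by $5$ in the axes-aligned model and by $8$ in the full model. Theorem 3 holds unchanged.*

A small moving object is instead a tube around a curve in $\mathbb R^4$. There the orders are 6 and 12, so axes alignment squares the required number of Gaussians, up to logarithms.

### 5.2 Convergence rates at walls

Let $\Omega=(0,1)^q$, and let $f$ be defined near $[0,1]^{q-1}$ with values in $(0,1)$. Let $u=u_+$ above the graph of $f$ and $u=u_-$ below it, where $u_\pm$ are smooth on $\mathbb R^q$.

**Theorem 4.**

(a) *Let $q=2$. Suppose the graph is analytic and nondegenerate, satisfies (ii) everywhere, and contains a point where $u_+\ne u_-$. Then $\mathcal A$-splats with at most $N$ Gaussians and uniformly bounded values achieve*
$$\|\hat v-u\|_{L^2}\le CN^{-(r+2)/2}.$$
*Every predictor (2) with $|v_i|\le B$, $B\ge1$, satisfies*
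$$\|\hat v-u\|_{L^2}\ge cN^{-(r+2)/2}\log^{-3}(2NB).$$

(b) *Let $q=3$ and $f\in C^3$, with $\partial_1f\,\partial_2f$ nowhere zero. Axes-aligned normalized splats achieve error $CN^{-3/4}$, uniformly over a $C^3$-neighborhood of $f$. For $u_+=1$, $u_-=0$ and each large $N$, this neighborhood contains a wall on which every normalized splat with $N$ Gaussians has error at least $c(N\log N)^{-3/4}$, even with full covariances and unrestricted values.*

## 6 Conclusion

We determined how many normalized Gaussians are needed to resolve a curved vessel, for every linear covariance model and in every dimension. Each covariance parameter adds exactly one order. Axes alignment therefore has a polynomial cost, but the axes-aligned normalized model still has at least twice the order of unnormalized splatting with rotations.

## References

- Bajaj, C.; Ihm, I.; and Warren, J. 1993. Higher-order interpolation and least-squares approximation using implicit algebraic surfaces. *ACM Trans. Graph.* 12.
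- Bartlett, P.; and Williamson, R. 1996. The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. *Neural Comput.* 8.
- Candès, E.; and Donoho, D. 2004. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.* 57.
- Chandrasekaran, V.; Wakin, M.; Baron, D.; and Baraniuk, R. 2009. Representation and compression of multidimensional piecewise functions using surflets. *IEEE Trans. Inf. Theory* 55.
- Daniels, M.; and Rigollet, P. 2025. Splat regression models. arXiv:2511.14042.
- Darrow, D. 2026. Sharp Gaussian approximation on the line. arXiv:2612.31705.
- Davenport, H.; and Schinzel, A. 1965. A combinatorial problem connected with differential equations. *Amer. J. Math.* 87.
- Erb, W.; Hangelbroek, T.; and Ron, A. 2019. Anisotropic Gaussian approximation in $L_2(\mathbb R^2)$. arXiv:1910.10319.
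- Hangelbroek, T.; and Ron, A. 2010. Nonlinear approximation using Gaussian kernels. *J. Funct. Anal.* 259.
- He, S.; Yang, B.; Hu, J.; Gao, Z.; and Yang, Y. 2026. Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501.
- Jo, S.; Hong, S. Y.; Kim, J.; Kang, S.; Choi, A.; An, D.-G.; Song, S.; and Hong, J. H. 2025. PINGS-X: Physics-informed normalized Gaussian splatting with axes alignment for efficient super-resolution of 4D flow MRI. arXiv:2511.11048.
- Kerbl, B.; Kopanas, G.; Leimkühler, T.; and Drettakis, G. 2023. 3D Gaussian splatting for real-time radiance field rendering. *ACM Trans. Graph.* 42.
- Kim, S.; Cheng, Y.; Kong, X.; Kelly, P.; and Davison, A. 2026. MLP Splatting: Object-centric neural fields. arXiv:2606.03877.
- Mørken, K.; and Scherer, K. 1997. A general framework for high-accuracy parametric interpolation. *Math. Comp.* 66.
- Nadaraya, E. 1964. On estimating regression. *Theory Probab. Appl.* 9.
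- Petersen, P.; and Voigtlaender, F. 2018. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks* 108.
- Sharir, M.; and Agarwal, P. 1995. *Davenport–Schinzel Sequences and Their Geometric Applications.* Cambridge University Press.
- Su, Y.; Tang, H.; Gong, Z.; and Liu, Y. 2026. Sparsity is combinatorial depth: Quantifying MoE expressivity via tropical geometry. arXiv:2602.03204.
- Szemerédi, E. 1974. On a problem of Davenport and Schinzel. *Acta Arith.* 25.
- Verhack, R.; Sikora, T.; Lange, L.; Van Wallendael, G.; and Lambert, P. 2016. A universal image coding approach using sparse steered mixture-of-experts regression. *IEEE ICIP*.
- Warren, H. 1968. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.
- Watson, G. 1964. Smooth regression analysis. *Sankhyā A* 26.

---

# Supplementary Material

## A Proofs of main theoretical results

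Constants $c,C>0$ may change from line to line. They never depend on $\delta$, $N$, $B$ or the predictor. We use the fact that linearly independent analytic functions have a Wronskian that is not identically zero.

### A.1 Proof of Proposition 1

Condition (i) says that the Wronskian of a basis of $V$ along $\gamma$ is nonzero at $s$. For (ii), put $\beta(t)=(\gamma(s+t)-\gamma(s))/t$. An element of $V$ with zero value and gradient at $\gamma(s)$ restricts to $t^2\beta(t)^\top A\beta(t)$ with $A\in\mathcal A$. So (ii) says that the Wronskian of the $r$ functions $\beta^\top A\beta$, for $A$ in a basis of $\mathcal A$, is nonzero at $t=0$.

Both Wronskians are polynomials in $\gamma(s),\dots,\gamma^{(q+r)}(s)$, hence analytic in $s$. This proves the first claim.

Neither polynomial is zero. Take $\lambda_1,\dots,\lambda_q$ linearly independent over $\mathbb Q$. Along $(e^{\lambda_1t},\dots,e^{\lambda_qt})$, the monomials of degree at most two are distinct exponentials, hence linearly independent. After a suitable shift of $t$, use this curve as $\gamma$ for (i) and as $\beta$ for (ii). Polynomial curves of degree $n\ge q+r$ realize all these jets, which proves the second claim.

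Let $q=2$. If a nonzero $R\in V$ vanishes on $\gamma$, then (i) fails everywhere. Otherwise, outside a finite set, (i) holds and the curvature is nonzero. At a point of nonzero curvature, the polar angle $\vartheta$ of $\beta(t)$ is a local coordinate. Condition (ii) then asks that the Wronskian of the forms in $\mathcal A$, evaluated at $(\cos\vartheta,\sin\vartheta)$, be nonzero at the tangent angle. This excludes finitely many angles. None are excluded for the shared, isotropic and full models. For the axes-aligned model the Wronskian is $\sin2\vartheta$. $\square$

### A.2 Proof of Theorem 1

The map $(s,w)\mapsto\gamma(s)+E(s)w$ has Jacobian $1+O(|w|)$ in absolute value. Hence
$$\|u_\delta\|_{L^2}^2=(1+O(\delta))\,\delta^{q-1}\|U\|_{L^2}^2,\tag{5}$$
and likewise for differences of profiles. By density we may assume that $U$ is Lipschitz and that the $s$-projection of its support lies in the interior of a compact set $S\subset(0,1)$ of regular points.

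Let $\eta\le1/2$ be the reciprocal of an integer. Constants below may depend on $U$ and $S$ but not on $\eta$, and $\delta$ is small in terms of $\eta$.

**Step 1: osculating coordinates.** Let $\ell$ be the largest reciprocal of an integer with $\ell^k\le\eta\delta$. Then $\delta/\ell\to0$. Put $s_a=a\ell$ and $c_a=\gamma(s_a)$ for $0\le a\le1/\ell$, and
$$P_a(x)=E(s_a)^\top(x-c_a)+H_a(x-c_a),$$
where the components of $H_a$ are quadratic forms from $\mathcal A$.

If $s_a\notin S$, take $H_a=0$. If $s_a\in S$, require each component of $P_a$ to have contact $k$ at $s_a$. The conditions of orders 0 and 1 hold automatically. The remaining $r$ conditions form a square linear system, which is nonsingular by (ii). Since $S$ is compact, the $H_a$ are uniformly bounded. Taylor's theorem gives
$$P_a(\gamma(s)+E(s)w)=w+O(\ell|w|+\ell^k)\qquad\text{if } s_a\in S \text{ and } |s-s_a|,|w|\le C\ell.\tag{6}$$
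Fix $\rho>0$ such that $|H_a(\xi)|\le|\xi|/4$ whenever $|\xi|\le2\rho$.

**Step 2: the Gaussians.** For $b\in\eta\mathbb Z^{q-1}\cap[-2,2]^{q-1}$, set
$$\phi_{a,b}(x)=|x-c_a|^2-2\delta\,b\cdot P_a(x)+\kappa_{a,b},\qquad v_{a,b}=U(s_a,b).$$
The quadratic part has a matrix $M=\mathbf I+O(\delta)$ in $\mathbf I+\mathcal A$. Choose
$$\kappa_{a,b}=\delta^2(E(s_a)b)^\top M^{-1}E(s_a)b=\delta^2|b|^2+O(\delta^3).$$
Then $\phi_{a,b}=(x-\mu)^\top M(x-\mu)$ with $\mu=c_a+\delta M^{-1}E(s_a)b$.

Add *background* terms $\phi_g=|x-g|^2$ with value zero, for $g$ in a finite $\rho/2$-net of $\{x\in\Omega:\operatorname{dist}(x,\gamma)\ge\rho\}$. The Gaussians $z_i=\exp(-\phi_i/(2\delta^4))$ form an $\mathcal A$-splat with $N\le C\eta^{1-q}(\eta\delta)^{-1/k}$.

Call $i$ *active* at $x\in\Omega$ if $\phi_i(x)\le\min_j\phi_j(x)+\delta^3$. The inactive indices have total weight at most $Ne^{-1/(2\delta)}$. On $\Omega$ we have
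$$\phi_{a,b}(x)\ge|x-c_a|^2-C\delta|x-c_a|,\qquad\phi_{a,0}(x)=|x-c_a|^2.\tag{7}$$
Let $\pi$ be the nearest-point projection onto $[-2,2]^{q-1}$. If $(a,b)$ is active, then
$$|b-\pi(P_a(x)/\delta)|_\infty\le\eta.\tag{8}$$
Otherwise, by (3), moving one coordinate of $b$ by one grid step would lower $\phi_{a,b}(x)$ by at least $\eta^2\delta^2-O(\delta^3)>\delta^3$.

**Step 3: nonzero values are active only near the vessel.** Suppose $(a,b)$ is active at $x$ and $v_{a,b}\ne0$. Then $s_a\in S$ and $|b|\le1$, so (8) gives $|P_a(x)|\le C\delta$. Put $\xi=x-c_a$ and $\alpha=\xi\cdot\gamma'(s_a)$. Since $\min_j\phi_j(x)\le(\rho+\ell)^2$, (7) gives $|\xi|\le2\rho$. The normal component of $\xi$ therefore has length at most $C\delta+|\xi|/4$.

For the tangential component, compare with the indices $(a\pm1,0)$. Since $|x-c_{a\pm1}|^2=|\xi|^2\mp2\ell\alpha+O(\ell^2)$, (7) gives
$$2\ell|\alpha|\le C\ell^2+C\delta|\xi|,$$
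so $|\alpha|\le C\ell+|\xi|/4$. Together these bounds give $|\xi|\le C\ell$. Thus $x=\gamma(s)+E(s)w$ with $|s-s_a|,|w|\le C\ell$, and (6) gives $|w|\le C_0\delta$ for a constant $C_0\ge1$.

**Step 4: near the vessel, all active values are accurate.** Let $x=\gamma(s)+\delta E(s)y$ with $|y|\le C_0$. Then $\min_j\phi_j(x)\le4\ell^2$, so no background term is active. By (7), every active $(a,b)$ has $|x-c_a|\le C\ell$, and hence $|s-s_a|\le C\ell$.

If $s_a\notin S$, both $v_{a,b}$ and $u_\delta(x)$ vanish. Otherwise (6) and (8) give $|b-\pi(y)|\le C\eta$. Since $U(s,\pi(y))=U(s,y)$, we get $|v_{a,b}-u_\delta(x)|\le C\eta$.

Steps 3 and 4 yield
$$\|\hat v-u_\delta\|_{L^2}\le C\eta\,\delta^{(q-1)/2}+CNe^{-1/(2\delta)}.$$
By (5), a small $\eta$ completes the proof. $\square$

### A.3 Auxiliary lemmas

Let $\mathbb D_\rho$ be the closed complex disc of radius $\rho$ about a real point $s_0$.

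**Lemma 1.** *Let $f\not\equiv0$ be holomorphic near $\mathbb D_{8\rho}$, with $\sup_{\mathbb D_{8\rho}}|f|\le M\sup_{\mathbb D_\rho}|f|$. Then $f$ has at most $C(M)$ zeros in $\mathbb D_{3\rho}$. If $0<\ell\le\rho$ and $s\in\mathbb D_\rho$ is at distance at least $\ell$ from these zeros, then $|f^{(j)}(s)|\le C(M,j)\,\ell^{-j}|f(s)|$.*

*Proof.* Let $\zeta_1$ maximize $|f|$ on $\mathbb D_\rho$. Jensen's formula at $\zeta_1$, with radii $4\rho$ and $7\rho$, bounds the number $n$ of zeros.

Write $f=Fh$, where $F$ is the monic polynomial with these zeros. We have $|F|\ge(5\rho)^n$ on $\partial\mathbb D_{8\rho}$ and $|F(\zeta_1)|\le(4\rho)^n$, so $\sup|h|\le M|h(\zeta_1)|$. Harnack's inequality for $\log(\sup|h|/|h|)$ on $\mathbb D_{3\rho}$ shows that $|h|$ varies by a bounded factor on $\mathbb D_{2\rho}$. For $|\zeta-s|\le\ell$ we also have $|F(\zeta)|\le2^n|F(s)|$. Hence $|f(\zeta)|\le C|f(s)|$ there, and Cauchy's estimate applies. $\square$

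Write $\log^*N\ge1$ for the iterated logarithm.

**Lemma 2** (Szemerédi 1974; see Sharir and Agarwal 1995). *Suppose any two of $N$ continuous functions on an interval either coincide or agree at no more than $Z$ points. Then the interval splits into at most $C(Z)N\log^*N$ subintervals, on each of which one function is maximal throughout.*

Given $\tau>0$, put
$$T=\frac{\tau}{12\log(4NB)},\qquad J=[-T/2,T/2].$$
Call a function of $t$ *tame* if it extends holomorphically to $|t|<T$ with modulus at most $4NB^2$.

**Lemma 3.** *Consider at most $N$ functions $\zeta_i(t)=\exp(-g_i(1+\omega_i(t)))$, where $g_i\ge0$ and $\omega_i$ is a polynomial with $|\omega_i(t)|\le3|t|/\tau$ for complex $|t|\le\tau/2$. If $|v_0|,|v_i|\le B$ and $1/B\le\epsilon_0\le1$, then*
$$\sum_iv_i\zeta_i\qquad\text{and}\qquad\frac{\epsilon_0v_0+\sum_iv_i\zeta_i}{\epsilon_0+\sum_i\zeta_i}$$
*are tame.*

*Proof.* Let $L=2\log(4NB)$. For $|t|<T$ we have $|\omega_i|\le1/(2L)$, so $|\zeta_i|\le e^{-g_i/2}\le1$. If $g_i\le L$, then $|\arg\zeta_i|\le1/2$, so $\operatorname{Re}\zeta_i>0$. If $g_i>L$, then $|\zeta_i|\le\epsilon_0/(4N)$. The denominator therefore has real part at least $3\epsilon_0/4$, and both numerators are at most $2NB$ in modulus. $\square$

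Let $h$ be tame, and let $h_n$ be its Taylor polynomial of degree less than $n$. Cauchy's estimate, expansion in Legendre polynomials, and Markov's inequality give, respectively,
$$\sup_J|h-h_n|\le8NB^22^{-n},\qquad\sup_J|h_n|^2\le\frac{n^2}{T}\int_J|h_n|^2,\qquad\sup_J|h_n'|\le\frac{2n^2}{T}\sup_J|h_n|.\tag{9}$$

### A.4 Transversal analyticity

A *chart* at $s_0$ is a diffeomorphism $X(s,\theta,t)$ from a box
$$I\times\{\theta\in\mathbb R^{q-2}:|\theta|\le\tau_0\}\times[-\tau_0,\tau_0]$$
onto a subset of $\Omega$, where $I$ is a compact interval centered at $s_0$ and $X(s,0,0)=\gamma(s)$. For $q=2$ there is no variable $\theta$. The *fiber* over $(s,\theta)$ is tame if $t\mapsto\hat v(X(s,\theta,t))$ is tame. By Montel's theorem, such pairs $(s,\theta)$ form a closed set.

**Lemma 4.** *Every regular $s_0\in(0,1)$ has a chart with the following property. For every predictor (2) with $|v_i|\le B$, and all $\tau,|\theta|\le\tau_0$, the fiber is tame for all $s\in I$ outside a set of measure at most $CN\log^*N\cdot\tau^{1/k}$.*

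*Proof.* **Step 1: the chart.** By (i), $V$ has a basis $R_0,\dots,R_{D-1}$ dual to the derivatives of orders $0,\dots,D-1$ along $\gamma$ at $s_0$. The $q-1$ elements $R_k,\dots,R_{D-1}$ have contact $k$. By (ii), their gradients at $\gamma(s_0)$ are independent, so they form a basis of the normal space.

Put $n_l=\nabla R_{k+l}(\gamma(s_0))$ for $1\le l\le q-2$, and let $e$ be a unit normal orthogonal to all $n_l$. Write
$$\gamma_\theta=\gamma+\sum_l\theta_ln_l,\qquad f_R=R\circ\gamma_\theta.$$
Condition (i) persists for $(s,\theta)$ near $(s_0,0)$. The dual basis therefore extends analytically to a basis $R_j^{s,\theta}$ with
$$R=\sum_{j<D}f_R^{(j)}(s)\,R_j^{s,\theta}\qquad\text{for all }R\in V.\tag{10}$$

By the implicit function theorem, there is an analytic $\psi(s,\theta,t)\in\operatorname{span}(n_l)$, vanishing at $t=0$, such that
$$R_j^{s,\theta}\big(\gamma_\theta(s)+te+\psi\big)=0\qquad(k<j<D).$$
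Indeed, the relevant Jacobian at the base point is the Gram matrix of the $n_l$. Let $\tilde\psi$ be the Taylor polynomial of $\psi$ in $t$ of degree less than $D$, and set
$$X=\gamma_\theta(s)+te+\tilde\psi.$$
The differential of $X$ at $(s_0,0,0)$ is invertible, so $X$ is a chart on a small box.

For $R\in V$, expand
$$R(X(s,\theta,t))=f_R(s)+\sum_{j=1}^{2D}t^j\,L_jR(s,\theta).$$
Each $L_jR$ is linear in $R$ and analytic in $(s,\theta)$. The basis elements of index greater than $k$ are $O(t^D)$ on the fiber. Hence (10) gives
$$|L_jR|\le C\max_{i\le k}|f_R^{(i)}(s)|\quad(j<D),\qquad|L_jR|\le C\max_{i<D}|f_R^{(i)}(s)|\quad(j\ge D).\tag{11}$$

Take $I=[s_0-\rho,s_0+\rho]$, with $\rho<1$ so small that $f_R$ and all $L_jR$ are holomorphic in $s$ near $\mathbb D_{8\rho}$ for small $\theta$. They are bounded there by $C\|R\|$, for a fixed norm on $V$. By (10) and Cauchy's estimate, $\sup_{\mathbb D_\rho}|f_R|\ge c\|R\|$. So if $\tau_0$ is small, Lemma 1 applies with a single $M$ to $f_R$ and to $f_R\pm\tau^jL_jR$, for every $R\ne0$.

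**Step 2: envelopes.** Fix $\theta$, and consider the $4D+1$ families of functions of $s$
$$\{f_{Q_i}\}_{i\le N},\qquad\{f_{Q_i}\pm\tau^jL_jQ_i\}_{i\le N}\quad(1\le j\le2D).$$
By Lemmas 1 and 2, $I$ splits into at most $CN\log^*N$ intervals on which every family has a fixed maximizer. On one such interval, call the maximizers $i_0$ and $i_{j,\pm}$.

Let $\ell=C_1\tau^{1/k}$. For each nonzero $R=Q_{i_{j,\pm}}-Q_{i_0}$, discard the points of the interval within distance $\ell$ of a zero of $f_R$ in $\mathbb D_{3\rho}$. Over all intervals, this discards measure at most $C\ell N\log^*N$.

At a remaining point, (11) and Lemma 1 give
$$\tau^j|L_jR|\le C\big(\tau\ell^{-k}+\tau^D\ell^{-(D-1)}\big)|f_R|\le|f_R|,$$
provided $C_1$ is chosen large and then $\tau_0$ small. Since $f_R\le0$ on the interval, we obtain $f_R\pm\tau^jL_jR\le0$. Thus $i_0$ is a maximizer of *every* family at this point.

**Step 3: control of all the Gaussians.** At such a point put $g_i=f_{Q_{i_0}}(s)-f_{Q_i}(s)\ge0$. The maximality of $i_0$ for both signs says that
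$$\tau^j|L_j(Q_i-Q_{i_0})|\le g_i\qquad\text{for all } i \text{ and } j.$$
Hence $(Q_i-Q_{i_0})(X(s,\theta,t))=-g_i(1+\omega_i(t))$, where $|\omega_i(t)|\le2|t|/\tau$ for complex $|t|\le\tau/2$. Divide the numerator and denominator of (2) by $e^{Q_{i_0}}$, and apply Lemma 3 with $\epsilon_0=1$ and $v_0=v_{i_0}$. $\square$

**Lemma 5.** *Under the hypotheses of Theorem 3, all but finitely many $s_0$ have a chart for which Lemma 4 holds for the predictors (4), with exceptional measure $CN\tau^{1/2}$. For diagonal covariances the measure is $CN\tau$.*

*Proof.* The curve is nondegenerate for $\mathcal A=\{0\}$. Take an interior point $s_0$ that is regular for this model and at which every coordinate of $\gamma'$ is nonzero. Complete $\gamma'(s_0),\gamma''(s_0)$ to a basis by vectors $n_l$, and use the chart $X=\gamma_\theta(s)+t\gamma''(s)$.

Write $z_i=\exp(-\frac12\sum_{l\le q}A_{il}^2)$ with nonzero affine functions $A_{il}$. For $f=A_{il}\circ\gamma_\theta$ we have
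$$A_{il}(X)=f(s)+tf''(s).$$
Lemma 1 applies uniformly to these $qN$ functions, as before. At distance at least $C_1\tau^{1/2}$ from their zeros, it gives $\tau|f''|\le|f|$. For diagonal covariances, each $A_{il}$ can be taken to depend on one coordinate. Then $|f''|\le C|f'|$ near $s_0$, and distance $C_1\tau$ suffices.

In both cases $|A_{il}(X)^2-f(s)^2|\le3f(s)^2|t|/\tau$ for complex $|t|\le\tau/2$. Sum over $l$ and apply Lemma 3 with $v_0=0$. $\square$

### A.5 Proof of Theorems 2 and 3

Let $k'$ be $k$, $2$ or $1$, according to the case. Write $\|\cdot\|$ for the $L^2(\Omega)$ norm, and put
$$\Lambda=\log(B/\delta),\qquad\tau=\delta\Lambda^{7/2},\qquad m=\delta^{(q-1)/2}.$$
The hypothesis $1\le N\le\delta^{-1/k'}\Lambda^{-4}$ implies
$$N\le1/\delta,\qquad\Lambda\le\delta^{-1/4},\qquad\tau\le\delta^{1/8},\qquad T\ge c\,\delta\Lambda^{5/2}.$$

Consider one chart from Lemma 4 or Lemma 5. The part of the tube over the middle half of $I$ lies in the region $|\theta|,|t|\le C\delta$. For each $\theta$, the exceptional $s$ have measure at most $C\Lambda^{-1/2}\log^*N\le C\Lambda^{-1/4}$. So the fibers that are not tame occupy volume at most $C\Lambda^{-1/4}m^2$ in this region.

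On a tame fiber $h$, use (9) with $n\le C\Lambda$ chosen so that $8NB^22^{-n}\le\delta$. This gives
$$\sup_J|h|^2\le C\Lambda^2\Big(T^{-1}\int_J|h|^2+\delta^2\Big).$$
Since $T/\delta\to\infty$, it follows that
$$\int_{|t|\le C\delta}|h|^2\le C\Lambda^{-1/2}\Big(\int_J|h|^2+\delta\Big).$$
Integrate over $s\in I$ and $|\theta|\le C\delta$. The integral of $|\hat v|^2$ over the tame part of the region is at most $C\Lambda^{-1/2}(\|\hat v\|^2+m^2)$.

Now fix $\eta>0$. Remove open intervals of total length $\eta$ around the endpoints and the finitely many points without a chart. Cover the rest of $[0,1]$ by finitely many middle halves of charts. The Cauchy–Schwarz inequality, applied to the removed, non-tame and tame parts, gives
$$\int_{\text{tube}}|\hat v|\le\big(C\eta^{1/2}+C_\eta\Lambda^{-1/8}\big)\,m\,(\|\hat v\|+m).$$
Since $\Lambda\ge\log(1/\delta)$ and $\eta$ is arbitrary, the first factor can be replaced by a uniform $o(1)$. As $|u_\delta|\le1$,
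$$\|\hat v-u_\delta\|^2\ge\|u_\delta\|^2+\|\hat v\|^2-o(1)\,m(\|\hat v\|+m)\ge\|u_\delta\|^2-o(1)\,m^2.\tag{12}$$
The $o(1)$ in (12) does not depend on the profile. With (5), this proves both theorems. $\square$

### A.6 Proof of Corollary 1

At a fixed time, a four-dimensional normalized splat is a predictor (2) for the corresponding three-dimensional model, which has $r=3$ or $r=6$. For the predictors (4), fixing time multiplies each unit-peak spatial Gaussian by a constant in $(0,1]$. This only adds a nonnegative constant to $g_i$, so the proof of Lemma 5 is unaffected. Integrating (12) in time gives all the lower bounds.

For the upper bound, reduce as in A.2 to a profile that is also Lipschitz in time. The Gaussians built there depend on the profile only through $S$. Multiply them by $\exp(-(x_4-j\eta)^2/(2\delta^4))$ for $0\le j\le1/\eta$, and use the values $U(s_a,b,j\eta)$. Diagonal covariances remain diagonal.

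The normalized weights factor into a spatial and a temporal part. Times $j\eta$ with $|x_4-j\eta|>\eta$ have exponentially small weight. By the estimate of A.2, the relative error is at most $C\eta+o(1)$. $\square$

### A.7 Proof of Theorem 4

**Upper bounds.** Take $k=r+2$ in (a) and $k=3$ in (b). At each wall point $c$ we need $P\in V$ with bounded coefficients, with $\nabla P(c)$ an upward normal of length bounded below, and with $P=O(|x-c|^k)$ on the wall.

In (a), Step 1 of A.2 provides $P$. In (b), put $\xi=x-c$, write $f_i$ and $f_{ij}$ for the derivatives of $f$ at $(c_1,c_2)$, and take
$$P=\xi_3-f_1\xi_1-f_2\xi_2-\tfrac12\big(f_{11}\xi_1^2+f_{22}\xi_2^2\big)-\frac{f_{12}}{2f_1f_2}\big(\xi_3^2-f_1^2\xi_1^2-f_2^2\xi_2^2\big).$$
This polynomial has no mixed terms. On the wall, its last bracket equals $2f_1f_2\xi_1\xi_2+O(|\xi|^3)$, so $P=O(|\xi|^3)$ there.

Let $N$ be large, $\ell=N^{-1/(q-1)}$ and $h=N^{-1/q}$. As *wall centers*, take the points of the graph over $\ell\mathbb Z^{q-1}$ in a fixed neighborhood of $[0,1]^{q-1}$. As *bulk centers*, take the points of $h\mathbb Z^q\cap\overline\Omega$ at distance at least $h$ from the wall. There are $O(N)$ centers, and their Voronoi cells in $\Omega$ lie within $O(h)$ of them. Since $\ell=o(h)$, the bulk cells avoid the wall.

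In the cell of a wall center $c$, comparison with the neighboring wall centers shows that the tangential part of $x-c$ is $O(\ell)$. Over that tangential range, the wall and the nearby part of $\{P=0\}$ are graphs at distance $O(\ell^k)$, and $P$ is monotone in the normal direction. So the sign of $P$ identifies the side of the wall except on volume $O(\ell^{q-1+k})$ per cell. The total exceptional volume is $O(\ell^k)$.

For each center $c$, each sign and each $\nu\in\{0,\dots,k-1\}^q$, use the Gaussian $\exp(-\phi/(2\sigma^2))$ with
$$\phi=|x-c|^2-2\sigma^2\big(\nu\cdot(x-c)\pm\lambda P(x)\big)+\kappa.$$
Here $\kappa$ is chosen so that $\min\phi=0$. For fixed $\lambda$, we have $\kappa=O(\sigma^4)$, because $P(c)=0$. At a bulk center, take $P=0$ and keep only the sign of its side.

Let $\sigma\to0$ and then $\lambda\to\infty$. The splat converges boundedly and almost everywhere to the function that equals
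$$\frac{\sum_\nu v_{\nu,\pm}e^{\nu\cdot(x-c)}}{G(x)},\qquad G(x)=\sum_\nu e^{\nu\cdot(x-c)},$$
on the part of the cell of $c$ with sign $\pm$. The tensor Vandermonde matrix is invertible. So there are bounded $v_{\nu,\pm}$ for which the numerator matches the derivatives of $u_\pm G$ at $c$ of all orders less than $k$.

The squared error of the limit is $O(h^{2k}+\ell^k)=O(N^{-k/(q-1)})$. By dominated convergence, suitable $\sigma>0$ and $\lambda<\infty$ attain the same order. Rescaling $N$ by a constant gives both upper bounds.

**Lower bound in (a).** Take a regular point of the wall in $\Omega$ at which the jump has size $\Delta>0$. Shrink the chart of Lemma 4 so that, on $t>0$ and on $t<0$, $u$ stays within $\Delta/8$ of the respective one-sided value at this point. With $\tau=(c/(N\log^*N))^k$, at least half of the fibers are tame.

On a tame fiber $h$, choose $n\le C\log(2NB)$ with $|h-h_n|\le\Delta/16$ on $J$. Suppose that $\int_J|h-u|^2\le T$. Then $\int_J|h_n|^2\le CT$, and (9) gives $|h_n'|\le Cn^3/T$ on $J$. So $h$ stays within $\Delta/8$ of $h_n(0)$ for $|t|\le cT/n^3$. On one half of that interval, $|h-u|\ge\Delta/4$.

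In every case, therefore, $\int_J|h-u|^2\ge cT/n^3$. Integrating over the tame fibers gives
$$\|\hat v-u\|_{L^2}^2\ge c\,\tau\log^{-4}(2NB)\ge cN^{-k}\log^{-6}(2NB).$$

**Lower bound in (b).** This is a standard counting argument, with the substitution of Bartlett and Williamson (1996). Perturb $f$ by subsets of $m^2$ disjoint smooth bumps of width $1/m$ and height $cm^{-3}$. These walls stay in the given neighborhood. By the Gilbert–Varshamov bound, there are $e^{cm^2}$ of them whose fields $u$ differ pairwise on volume at least $cm^{-3}$. For large $m$, these fields also differ on a fraction $cm^{-3}$ of the grid of spacing $m^{-4}$.

Suppose each has an $N$-term approximant with squared error at most $c'm^{-3}$. Average over shifts within a grid cell. For some translate of $\hat v$, the indicator of $\{\hat v>1/2\}$ agrees with $u$ on all but a fraction $4c'm^{-3}+O(m^{-4})$ of the grid. For small $c'$, different walls thus yield different patterns.

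A translate of a splat is a splat, and its pattern is given by the signs of $\sum_i(v_i-\frac12)e^{Q_i}$ at $m^{12}$ grid points. These are polynomials of degree $O(m^8)$ in $11N$ variables, namely the $v_i$ and the exponentials of the rescaled coefficients of the $Q_i$. By Warren (1968), $M$ real polynomials of degree at most $d$ in $n$ variables have at most $(CdM)^n$ sign patterns. Hence $e^{cm^2}\le m^{CN}$.

This fails when $m^2$ is a large constant multiple of $N\log N$. For that $m$, some wall has error at least $cm^{-3/2}\ge c(N\log N)^{-3/4}$. $\square$

## B Limitations and future work

The results are asymptotic and concern representation in $L^2$. We do not show that gradient descent finds the osculating splats, and we do not bound their Navier–Stokes residual. The construction also requires exact normalization, so it does not survive the influence cut-off used in the PINGS-X implementation.

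Except in Theorem 4(b), the lower bounds depend on $\log B$. Whether exponentially large, cancelling values can raise the order remains open. So does the exact order for an individual analytic surface in three or more dimensions, where upper envelopes no longer have nearly linear complexity.
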